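\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb E}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Global Convergence of Cross-Approximation Iterations\\ with Volume Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-Approximation ({\em C-A}) iterations compute a CUR low rank approximation
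({\em LRA}) by alternately selecting $r$ rows from the current $r$ columns and
$r$ columns from the current $r$ rows. In practice a few loops tend to suffice.
We prove global convergence theorems for the version in which every selection is
made by volume sampling. Its limit is within a factor of $r+1$ of the best
rank-$r$ approximation in mean square Frobenius norm. For totally positive
matrices, and for all others whose $r\times r$ minors have one sign, we find the
exact worst case rate over all starts and all row and column scalings. It is
$(\Delta-1)/(\Delta+1)$ per step, where $\Delta$ is the largest cross-ratio of
four neighboring minors. As a result, $O(\log r)$ loops suffice for separated
Cauchy kernels and for exponential and Gaussian kernels on fixed intervals,
with any nodes and weights. For an arbitrary matrix we prove that the iterations
can stall only by meeting a nearly block diagonal residual. We also prove
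convergence from every start for factor-Gaussian matrices with arbitrary
singular values. None of the results needs a singular value gap.
\end{abstract}

\section{Introduction}\label{sintr}

{\bf 1.1. C-A iterations: background and a challenge.}
Let $M$ be an $m\times n$ matrix. A set $I$ of $r$ rows and a set $J$ of $r$
columns define the {\em generator} $G=M_{I,J}$. If $G$ is nonsingular, they also
define the approximation
$$CUR,\qquad C=M_{:,J},\quad U=G^{-1},\quad R=M_{I,:}.$$
Let $\tau$ be the Frobenius distance from $M$ to the matrices of rank at most
$r$. Zamarashkin and Osinsky \cite{ZO18} proved that some generator satisfies
\begin{equation}\label{eqzo}
\|M-CUR\|_F\le (r+1)\,\tau .
\end{equation}
The algorithms that guarantee this bound use the whole matrix. In general they
must, since one unread entry can carry most of its norm.

C-A iterations read only $r(m+n)$ entries per loop, and yet they commonly reach
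a good generator after a few loops. Go, Luan, Pan, Svadlenka, and Zhao
\cite{GLPSZ} take up the challenge, which they attribute to Tyrtyshnikov, of
explaining this. They bound the error of a {\em fixed} generator, notably for a
factor-Gaussian matrix with a gap after its $r$th singular value. Their evidence
for fast convergence of the iterations, with deterministic as well as randomized
steps, is experimental. We address two questions that remain.

\medskip
{\bf 1.} For which matrices do C-A iterations reach an accurate generator from
any start, and how fast?

{\bf 2.} What can prevent them from doing so?
\medskip

\noindent{\bf 1.2. The iterations and their limit.}
The C-A scheme of \cite[Sec.~4.2]{GLPSZ} leaves the choice of the selection
subalgorithm open. We use {\em volume sampling}, which picks an $r\times r$
submatrix of the current $C$ or $R$ with probability proportional to its squared
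determinant. This has no parameters and costs $O(r^2(m+n))$ flops per loop.

The iterations then form a Gibbs sampler for the distribution
$\pi(I,J)\propto|\det M_{I,J}|^2$, under which (\ref{eqzo}) holds in mean
square. Let $d_t$ be the total variation distance from $\pi$ after $t$ loops.
By Lemma \ref{leerr},
\begin{equation}\label{eqerr}
\E\,\|M-CUR\|_F^2\le (r+1)^2\tau^2+(r+1)\,d_t\,\|M\|_F^2,
\end{equation}
\begin{equation}\label{eqerrp}
\prob\{\|M-CUR\|_F>\lambda(r+1)\tau\}\le \lambda^{-2}+d_t
\quad{\rm for~all}~\lambda>0 .
\end{equation}
Thus the task is to bound $d_t$.

\medskip
\noindent{\bf 1.3. Our results.}

(i) {\em Contraction.} For every matrix, two runs that differ in one index can be
coupled so that they never differ in more than one. The rate at which they merge
is controlled by the angle between two vectors (Thm.~\ref{thcontr}).

(ii) {\em The exact rate for sign-consistent matrices.} Suppose that all
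$r\times r$ minors of $M$ are nonzero and have one sign. Let $\Delta$ be the
largest cross-ratio of four minors that differ in one row and one column, and
write $q=(\Delta-1)/(\Delta+1)$. Our main result, Thm.~\ref{thmain}, is that
\begin{equation}\label{eqmain}
\tfrac12\,q^{2t-1}\le \sup d_t\le r\,q^{2t-1},
\end{equation}
where the supremum is over all starts and all nonsingular diagonal scalings of
the rows and columns. Hence $d_t\le\delta$ after $O(\Delta\log(r/\delta))$ loops,
whatever the size, the singular values, and the coherence of $M$.

For several standard kernels $\Delta$ is bounded independently of $r$, $m$, and
$n$ (Cor.~\ref{coker}). For example, let $M_{ij}=u_iv_j/(y_j-x_i)$ with nonzero
weights and distinct nodes $x_i\in[0,1]$, $y_j\in[2,3]$. Then $q\le1/7$, and
three loops give $d_t<0.01$ for all $r\le100$. In contrast, an algorithm that
fixes its queries in advance needs $\Omega(mn)$ entries for any finite error
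factor on the sign-consistent matrices with $\Delta<2$ (Appendix \ref{shard}).

(iii) {\em The only obstruction.} For every matrix and every start, the
iterations converge unless they keep meeting generators with the following
defect: removing one pivot leaves a nearly block diagonal residual
(Thm.~\ref{thobst}).

(iv) {\em Factor-Gaussian matrices.} If $M=HB$ for a Gaussian matrix $H$ and an
arbitrary matrix $B$, and $m\ge c\,r\ln(mn)$, then with a high probability the
iterations converge from all starts at the rate $1-\Omega(1/r)$ per loop
(Thm.~\ref{thgauss}).

We assume exact arithmetic. For deterministic maxvol steps we bound the error of
every terminal generator in the class (ii) (Remark \ref{remaxvol}), but not the
number of steps. We do not claim that the dependence on $r$ in (iii) and (iv) is
sharp.

\medskip
\noindent{\bf 1.4. Related work.}
Maxvol iterations terminate because the volume grows \cite{GOSTZ10}; see
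\cite{OK26} for recent bounds on the exchanges within one selection. The error
bounds of \cite{OZ18} require near-maximal volume under simultaneous changes of a
row and a column, which termination does not ensure. Luan and Pan \cite{LP20}
analyze two C-A steps for matrices sufficiently close to rank $r$. The average
case bounds of \cite{ZO21} concern submatrices selected from the best rank-$r$
approximation. Chiu and Demanet \cite{CD13} and Cortinovis and Ying \cite{CY25}
analyze at most one loop after uniform sampling. They assume incoherence or
sparsity, and their error factors grow with the matrix size.

Volume sampling goes back to \cite{DRVW06}, and the distribution $\pi$ to
\cite{ZO18}. Cortinovis and Kressner attain (\ref{eqzo}) deterministically in
\cite{CK20}. In \cite{CK24} they attain it in mean square by two selections of
the kind we use, given the leading right singular vectors. The recent rates for
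pivoted LU in \cite{GW26,G26} require pivots that are sampled from, or are nearly
maximal in, the entire residual. To our knowledge, no earlier theorem gives a
rate at which C-A iterations reach the accuracy (\ref{eqzo}) from an arbitrary
start.

We borrow several tools. Sec.~\ref{scontr} combines a domination theorem of
Lyons \cite{L03} with path coupling \cite{BD97}; Lyons and Thom \cite{LT16}
earlier derived transport bounds for determinantal measures from domination.
For $r=1$, (\ref{eqmain}) is a form of the Birkhoff--Hopf contraction theorem
\cite{B57}. For larger $r$ that theorem involves the cross-ratios of {\em all}
minors, which can approach $\Delta^{r^2}$, and so it gives a number of loops
exponential in $r^2$. Secs.~\ref{sobst} and \ref{sgauss} use the spectral gap of
the basis exchange walk \cite{AOR16,ALOV19}. Summing entropy losses along a chain
that may mix slowly is an idea from \cite{LMRRW24}.

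\medskip
\noindent{\bf 1.5. Organization of the paper.}
Sec.~\ref{sbckgr} contains the algorithm and background results. We prove
(i)--(iv) in Secs.~\ref{scontr}--\ref{sgauss}, respectively. Appendix \ref{shard}
gives the lower bound for non-adaptive algorithms.

\section{Some background for C-A iterations}\label{sbckgr}

\subsection{Notation and the algorithm}

Matrices may be complex in Secs.~\ref{sbckgr} and \ref{scontr} and are real
afterwards. Throughout, $1\le r<\min\{m,n\}$ and $\rank(M)\ge r$. The singular
values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, so that
$\tau^2=\sum_{k>r}\sigma_k^2$. We write $I+i$ for $I\cup\{i\}$. Two sets of size
$r$ are {\em adjacent} if they share exactly $r-1$ elements.

For $|I|=|J|=k$ let $D(I,J)=\det M_{I,J}$, with indices in increasing order. Let
$v(I)$ and $v(J)$ be the volumes, that is, the products of the $k$ singular
values, of $M_{I,:}$ and $M_{:,J}$. Empty determinants equal 1. The Cauchy--Binet
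formula gives
\begin{equation}\label{eqcb}
\sum_J|D(I,J)|^2=v(I)^2,\qquad \sum_I|D(I,J)|^2=v(J)^2,\qquad
\sum_{I,J}|D(I,J)|^2=e_k,
\end{equation}
where $e_k$ is the $k$th elementary symmetric function of
$\sigma_1^2,\sigma_2^2,\dots$. If $D(I,J)\ne0$, we call
$Z=M-M_{:,J}M_{I,J}^{-1}M_{I,:}$ the {\em residual} of $(I,J)$. It vanishes on
the rows $I$ and on the columns $J$, and elsewhere
\begin{equation}\label{eqschur}
|Z_{ij}|=|D(I+i,J+j)|/|D(I,J)| .
\end{equation}
Let $\mathcal R$ and $\mathcal C$ be the families of sets of $r$ linearly
independent rows and columns of $M$, respectively.

\begin{algorithm}\label{algca}{\rm [C-A iterations with volume sampling.]}
Given any $J_0\in\mathcal C$, perform the following loop for $t=1,2,\dots$.
\begin{enumerate}
\item {\rm (Vertical step.)} Read the columns $J_{t-1}$ and draw $I_t=I$ with
probability $|D(I,J_{t-1})|^2/v(J_{t-1})^2$.
\item {\rm (Horizontal step.)} Read the rows $I_t$ and draw $J_t=J$ with
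probability $|D(I_t,J)|^2/v(I_t)^2$.
\end{enumerate}
The output of loop $t$ is the CUR LRA with the generator $M_{I_t,J_t}$.
\end{algorithm}

All generators are nonsingular with probability 1. To perform a vertical step,
orthonormalize the $r$ columns. Then, $r$ times, pick a row with probability
proportional to its squared norm and project all rows orthogonally to it
\cite{HKPV06,CK24}. This takes $O(mr^2)$ flops.

The two steps sample the two conditional laws of $\pi(I,J)=|D(I,J)|^2/e_r$, so
$\pi$ is stationary. We write $\pi(I)$ and $\pi(J)$ for its marginals. Let $d_t$
be the total variation distance between the law of $(I_t,J_t)$ and $\pi$. It
equals the distance between their row marginals, because the conditional law of
$J$ given $I$ is the same in both.

\subsection{The error of an iterate}

The case $d_t=0$ of the next lemma is due to \cite{ZO18}.

\begin{lemma}\label{leerr}
The output of loop $t$ satisfies (\ref{eqerr}) and (\ref{eqerrp}).
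\end{lemma}

\begin{proof}
For $I\in\mathcal R$ put $\epsilon(I)=\sum_{i\notin I}v(I+i)^2/v(I)^2$. This is
the sum of the squared distances from the rows of $M$ to the span of the rows
$I$. Hence $0\le\epsilon(I)\le\|M\|_F^2$. Each set of $r+1$ columns has the form
$J+j$ in $r+1$ ways, so (\ref{eqcb}) and (\ref{eqschur}) give
$$\E\big[\,\|M-CUR\|_F^2\;\big|\;I_t=I\,\big]\le(r+1)\,\epsilon(I).$$
Likewise $\sum_I\pi(I)\epsilon(I)=(r+1)e_{r+1}/e_r$. The largest index in any
term of $e_{r+1}$ exceeds $r$, so $e_{r+1}\le e_r\tau^2$. Therefore
$\E\,\epsilon(I_t)\le(r+1)\tau^2+d_t\|M\|_F^2$, which proves (\ref{eqerr}).
Markov's inequality under $\pi$ proves (\ref{eqerrp}).
\end{proof}

\subsection{Three known theorems}

Let $W$ be a $k$-dimensional subspace of $\mathbb C^m$ with an orthonormal basis
matrix $Q$. Its {\em determinantal measure} is $\mu_W(I)=|\det Q_{I,:}|^2$ for
$|I|=k$. A vertical step samples $\mu_W$, where $W$ is the span of the current
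columns.

\begin{theorem}\label{thlyons}
{\rm (\cite[Thm.~6.2]{L03}, with Strassen's coupling theorem.)}
If $W'\subset W$, then there are random sets $I'$ and $I$ with the laws
$\mu_{W'}$ and $\mu_W$ such that $I'\subset I$ with probability 1.
\end{theorem}

\begin{theorem}\label{thdu}{\rm (\cite{AOR16}, \cite[Thm.~1.1]{ALOV19}.)}
Draw $I$ with probability $\pi(I)=v(I)^2/e_r$, and obtain $I^-$ by deleting a
uniformly random element. Then every real function $g$ of $I$ satisfies
$\Var g\le r\,\E\Var(g\mid I^-)$.
\end{theorem}

In the language of those papers, $\pi(I)$ is strongly Rayleigh, hence strongly
log-concave, and so its basis exchange walk has spectral gap at least $1/r$.

\begin{definition}\label{defcond}
The {\em conductance} of a nonzero matrix $Z$ is the minimum of
$$\frac{\|Z_{A,B^c}\|_F^2+\|Z_{A^c,B}\|_F^2}{\|Z_{A,:}\|_F^2+\|Z_{:,B}\|_F^2}$$
over the row sets $A$ and column sets $B$ for which the denominator lies in
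$(0,\|Z\|_F^2]$.
\end{definition}

Small conductance means that, after a permutation of its rows and columns, $Z$
has two diagonal blocks that both outweigh the off-diagonal blocks.

\begin{theorem}\label{thcheeger}
{\rm (Cheeger's inequality; see, e.g., \cite[Ch.~2]{C97}.)}
Let $Z$ have conductance at least $\phi>0$, and draw $(i,j)$ with probability
$|Z_{ij}|^2/\|Z\|_F^2$. Then every real function $g$ of $i$ satisfies
$\Var g\le2\phi^{-2}\,\E\Var(g\mid j)$.
\end{theorem}

This is the usual inequality for the bipartite graph with the edge weights
$|Z_{ij}|^2$, applied to the function equal to $g(i)$ on the rows and to
$\E[g\mid j]$ on the columns.

\section{Contraction of C-A iterations}\label{scontr}

\subsection{The statement}

Let $J=J^-+j$ and $J'=J^-+j'$ be adjacent members of $\mathcal C$. Project the
columns $j$ and $j'$ orthogonally to the span of the columns $J^-$, and normalize
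them to unit vectors $a$ and $b$. Define $\theta(J,J')\in[0,\pi/2]$ by
$\cos\theta=|a^*b|$, and put
$$s(M)=\max_{J,J'}\ \sin\theta(J,J')\le1 .$$
If there are no adjacent pairs, put $s(M)=0$.

\begin{theorem}\label{thcontr}
For every matrix $M$, every start, and every $t\ge1$,
$$d_t\le r\,s(M)^t\,s(M^T)^{t-1}.$$
\end{theorem}

\subsection{Two lemmas}

Fix $J^-$ as above. Let $W^-$ be the span of its columns, with an orthonormal
basis matrix $Q$. Let $N$ be the orthogonal complement of $W^-$ in the range of
$M$. For $|I|=r$ define the linear functional
$$\ell_I(w)=\det\,(Q~|~w)_{I,:},\qquad w\in N .$$
By the Cauchy--Binet formula,
\begin{equation}\label{eqiso}
\sum_I\overline{\ell_I(w)}\,\ell_I(w')=w^*w' .
\end{equation}
For a unit vector $w\in N$, the law $\mu_w(I)=|\ell_I(w)|^2$ is the determinantal
measure of $W^-+{\rm span}(w)$. It is supported on $\mathcal R$, since that space
lies in the range of $M$. The vertical steps from $J$ and $J'$ sample $\mu_a$ and
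$\mu_b$.

\begin{lemma}\label{lecouple}
For any unit vectors $w,w'\in N$ there are random sets with the laws $\mu_w$ and
$\mu_{w'}$ that are always equal or adjacent.
\end{lemma}

\begin{proof}
Draw a set of size $r-1$ from $\mu_{W^-}$. By Thm.~\ref{thlyons} it can be
extended to a sample of $\mu_w$, and also to a sample of $\mu_{w'}$.
\end{proof}

For a real function $f$ on $\mathcal R$ or on $\mathcal C$, let $\Lip f$ be the
largest difference between its values on adjacent sets. For $f$ on $\mathcal R$,
let $(\mathcal Vf)(J)$ be the mean of $f$ after a vertical step from $J$. Define
$\mathcal H$ in the same way for the horizontal step.

\begin{lemma}\label{lelip}
$\Lip(\mathcal Vf)\le s(M)\Lip f$ and $\Lip(\mathcal Hf)\le s(M^T)\Lip f$.
\end{lemma}

\begin{proof}
Take adjacent sets $J,J'$ with the vectors $a,b$ and the angle $\theta$. If
$\theta=0$, then $\mu_a=\mu_b$. Otherwise the Hermitian matrix $aa^*-bb^*$ has
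rank 2 and trace 0, and its square has trace $2\sin^2\theta$. Hence
$$aa^*-bb^*=\sin\theta\,(ww^*-w'w'^*)$$
for two orthonormal vectors $w,w'\in N$. Since $|\ell_I(z)|^2$ is a linear
function of $zz^*$, it follows that
$$\mu_a-\mu_b=\sin\theta\,(\mu_w-\mu_{w'}).$$
By Lemma \ref{lecouple}, the means of $f$ under $\mu_w$ and $\mu_{w'}$ differ by
at most $\Lip f$. This proves the first bound. Apply it to $M^T$ to obtain the
second.
\end{proof}

\subsection{Proof of Thm.~\ref{thcontr}}

Let $f$ be the indicator of a subfamily $\mathcal A$ of $\mathcal R$, and put
$F=\mathcal V(\mathcal H\mathcal V)^{t-1}f$. Then
$F(J_0)=\prob\{I_t\in\mathcal A\}$, and $\Lip F\le s(M)^ts(M^T)^{t-1}$ by Lemma
\ref{lelip}.

Any two members $J,J'$ of $\mathcal C$ are joined by at most $r$ adjacent moves
within $\mathcal C$. Indeed, after removing an element of $J\setminus J'$, we can
restore an independent set of size $r$ by adding an element of $J'$. Thus any two
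values of $F$ differ by at most $r\Lip F$. By stationarity, the mean of $F$ under
$\pi$ is $\pi(\mathcal A)$. Hence $|F(J_0)-\pi(\mathcal A)|\le r\Lip F$. \qed

\subsection{Cauchy matrices in the complex plane}

\begin{corollary}\label{cocomplex}
Let $M_{ij}=u_iv_j/(y_j-x_i)$ with nonzero weights and distinct complex nodes
such that $|x_i|\le\rho<1\le|y_j|$. Then for every start
$$d_t\le r\Big(\frac{2\rho}{1+\rho^2}\Big)^{2t-1}.$$
\end{corollary}

\begin{proof}
Put $\zeta_i=x_i/\rho$ and $p_j=\rho/y_j$, so that $|\zeta_i|\le1$ and
$|p_j|\le\rho$. By partial fractions, the columns $J$ span the vectors with the
entries
$$u_iP(\zeta_i)\Big/\prod_{j\in J}(1-p_j\zeta_i),\qquad \deg P<r .$$
Let $J'$ be obtained from $J$ by replacing the node $p$ with $p'$. Entrywise
multiplication by the values of $\psi(\zeta)=(1-p\zeta)/(1-p'\zeta)$ maps the span
of $J$ onto the span of $J'$. For $c=(1-p\overline{p'})/(1-|p'|^2)$ and
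$|\zeta|\le1$, direct computation gives
$$\Big|\frac{\psi(\zeta)}{c}-1\Big|
=\frac{|p-p'|}{|1-p\overline{p'}|}\cdot\frac{|\overline{p'}-\zeta|}{|1-p'\zeta|}
\le\frac{2\rho}{1+\rho^2}.$$
So the unit vector $a$ lies within $2\rho/(1+\rho^2)$ of the span of $J'$. Its
distance to that span is $\sin\theta(J,J')$. The same argument applies to $M^T$,
with $1/y_j$ and $x_i$ in the roles of $\zeta$ and $p$. Now apply
Thm.~\ref{thcontr}.
\end{proof}

\section{The exact convergence rate for sign-consistent matrices}\label{smain}

\subsection{The statement}

\begin{definition}\label{defsc}
A real matrix $M$ is {\em sign-consistent} (of order $r$) if all its $r\times r$
minors are nonzero and have one sign, possibly after permuting its rows and
columns and changing their signs. Its {\em local cross-ratio} is
$$\Delta=\max\left|\frac{D(I,J)\,D(I',J')}{D(I,J')\,D(I',J)}\right|\ge1,$$
where $I,I'$ are adjacent row sets and $J,J'$ are adjacent column sets.
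\end{definition}

Every matrix with positive minors of all orders is sign-consistent for all $r$.
Transposition and nonsingular diagonal scaling preserve both sign-consistency and
$\Delta$.

\begin{theorem}\label{thmain}
Let $M$ be sign-consistent, and put $q=(\Delta-1)/(\Delta+1)$.

(i) For every start, $d_t\le r\,q^{2t-1}$. In particular, $d_t\le\delta$ as soon
as $t\ge\frac12+\frac\Delta4\ln\frac r\delta$.

(ii) There are a start and a sequence of positive diagonal scalings of the rows
and columns of $M$ along which $d_t\to\frac12q^{2t-1}$ for every $t$.
\end{theorem}

By Thm.~\ref{thcontr}, claim (i) reduces to a bound on $s(M)$. The difficulty is
that $\Delta$ controls the ratio $D(I,J')/D(I,J)$ only under a change of one row.
Over all $I$ this ratio can vary by a factor close to $\Delta^r$. We use the
coupling of Lemma \ref{lecouple} a second time to remove the exponent.

\subsection{Estimation of the angles}

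\begin{lemma}\label{leangle}
If $M$ is sign-consistent, then $s(M)\le q$.
\end{lemma}

\begin{proof}
Permutations and sign changes do not affect $s(M)$, so assume that all minors
$D(I,J)$ have one sign. Fix adjacent sets $J,J'$ with $\theta=\theta(J,J')>0$, and
use the notation of Sec.~\ref{scontr}. As functions of $I$, the numbers
$\ell_I(a)$ and $\ell_I(b)$ are constant multiples of $D(I,J)$ and $D(I,J')$.
After replacing $b$ with $-b$ if necessary, we therefore have
\begin{equation}\label{eqratio}
h(I):=\frac{\ell_I(b)}{\ell_I(a)}>0,\qquad
h(I)\le\Delta\,h(I')\quad{\rm for~adjacent}~I,I' .
\end{equation}
Define a symmetric operator $T$ on the plane spanned by $a$ and $b$ by
$$\langle Tw,w'\rangle=\sum_Ih(I)\,\ell_I(w)\,\ell_I(w').$$

First, $Ta=b$. Indeed, (\ref{eqiso}) gives
$\langle Ta,w'\rangle=\sum_I\ell_I(b)\ell_I(w')=\langle b,w'\rangle$ for all $w'$
in the plane.

Second, for a unit vector $w$ the number $\langle Tw,w\rangle$ is the mean of $h$
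under $\mu_w$. Lemma \ref{lecouple} and (\ref{eqratio}) show that
$$0<\langle Tw,w\rangle\le\Delta\,\langle Tw',w'\rangle$$
for all unit vectors $w,w'$ in the plane. So the eigenvalues of $T$ satisfy
$0<\lambda_2\le\lambda_1\le\Delta\lambda_2$.

Since $\sin\theta$ is the distance from $a$ to the line spanned by $b=Ta$,
$$\sin\theta\le\Big\|a-\frac{2}{\lambda_1+\lambda_2}\,Ta\Big\|
\le\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\le\frac{\Delta-1}{\Delta+1}.$$
\end{proof}

\subsection{Proof of Thm.~\ref{thmain}}

(i) Apply Lemma \ref{leangle} to $M$ and $M^T$, and substitute into
Thm.~\ref{thcontr}. The bound on $t$ follows from $q\le e^{-2/\Delta}$.

(ii) Let $I=I^-+i$, $I'=I^-+i'$, $J=J^-+j$, and $J'=J^-+j'$ attain $\Delta$. A
positive $2\times2$ matrix is determined by its cross-ratio up to row and column
scaling. Hence we can scale the rows $i,i'$ and the columns $j,j'$ so that
$$D(I,J)^2=D(I',J')^2=\Delta,\qquad D(I,J')^2=D(I',J)^2=1 .$$
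Next multiply the rows in $I^-$ by $L$ and the rows outside $I\cup I'$ by $1/L$.
This multiplies the minors on the row sets $I$ and $I'$ by $L^{r-1}$, and those on
any other row set by at most $L^{r-2}$, for $L\ge1$. Treat the columns in the
same way.

Start at $J_0=J$ and let $L\to\infty$. In the limit the iterations visit only
$I,I',J,J'$, and each step switches between primed and unprimed sets with
probability $1/(1+\Delta)=(1-q)/2$. The set $I_t$ is drawn at step $2t-1$.
Therefore $\prob\{I_t=I\}\to(1+q^{2t-1})/2$, whereas $\pi(I)$ and $\pi(I')$ tend
to $1/2$. \qed

\subsection{Kernel matrices}

\begin{corollary}\label{coker}
The following matrices, with distinct nodes and nonzero real weights $u_i,v_j$,
are sign-consistent.

(i) $M_{ij}=u_iv_j/(y_j-x_i)$, where $x_i\in[a,b]$, $y_j\in[c,d]$, and $b<c$. Here
$$\Delta\le\frac{(c-a)(d-b)}{(c-b)(d-a)}.$$

(ii) $M=\diag(u_i)\,\big(e^{x_iy_k}\big)_{i,k}\,B$, where the nodes $x_i$ lie in
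an interval of length $\alpha$, the nodes $y_1<y_2<\cdots$ lie in an interval of
length $\beta$, all $r\times r$ minors of $B$ are nonnegative, and any $r$ columns
of $B$ are independent. Here $\Delta\le e^{\alpha\beta}$.

For fixed intervals, Alg.~\ref{algca} therefore achieves
$\|M-CUR\|_F\le2(r+1)\tau$ with probability at least $0.7$, from any start, by
using $O(r(m+n)\log(2r))$ entries and $O(r^2(m+n)\log(2r))$ flops.
\end{corollary}

\begin{proof}
We may sort the nodes and take all weights equal to 1. Write $V$ for the
Vandermonde product.

(i) Cauchy's formula gives
$$D(I,J)=\pm\,V(x_I)V(y_J)\Big/\prod_{i\in I,\,j\in J}(y_j-x_i),$$
with a sign that depends only on $r$. In a local cross-ratio all factors cancel
except
$$\frac{(y_{j'}-x_i)(y_j-x_{i'})}{(y_j-x_i)(y_{j'}-x_{i'})}.$$
The logarithm of this number is, up to sign, the integral of $(y-x)^{-2}$ over a
rectangle inside $[a,b]\times[c,d]$. It is largest for the whole rectangle.

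(ii) A common shift of the nodes $y_k$ only scales the rows, so assume that
$|y_k|\le\beta/2$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ80} states
that
$$\det\big(e^{\xi_k\eta_l}\big)_{k,l=1}^r
=c_rV(\xi)V(\eta)\int\exp\Big(\sum_{k,l}\xi_k|Q_{kl}|^2\eta_l\Big)\,dQ,$$
where $c_r>0$ and $dQ$ is the Haar measure on the $r\times r$ unitary matrices.
Together with the Cauchy--Binet formula, this gives $D(I,J)=V(x_I)F_J(x_I)$. Here
$F_J$ is a nonzero combination of such integrals with nonnegative coefficients,
so it is positive and symmetric in its arguments.

Since $\sum_l|Q_{kl}|^2=1$, moving one node $\xi_k$ by at most $\alpha$ changes
every exponent by at most $\alpha\beta/2$. Hence
$F_J(x_I)\le e^{\alpha\beta/2}F_J(x_{I'})$ for all $J$ and all adjacent $I,I'$. A
local cross-ratio is a product of two such quotients.

The last claim follows from Thm.~\ref{thmain} with $\delta=0.05$ and from
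(\ref{eqerrp}) with $\lambda=2$.
\end{proof}

\begin{remark}
With a diagonal $B$, claim (ii) covers the kernels $e^{xy}$ and $e^{-(x-y)^2/2}$
with arbitrary nonzero weights. It covers point samples of the kernels of two
test problems used in \cite{GLPSZ}: {\em wing}, $ye^{-xy^2}$ on $(0,1]^2$, with
$\Delta\le e$, and {\em baart}, $e^{x\cos y}$ on $[0,\pi/2]\times[0,\pi]$, with
$\Delta\le e^\pi$. For {\em wing} and $r\le10$, five loops give $d_t<0.01$.
\end{remark}

\begin{remark}\label{remaxvol}
Deterministic maxvol iterations stop when no change of one row, and no change of
one column, increases $|\det G|$ by more than a factor of $h\ge1$. For a
sign-consistent matrix, changing both then increases it by a factor of at most
$h^2\Delta$. The local maximal volume theorem of \cite{OZ18} (see
\cite[Sec.~4.3]{GLPSZ}) thus applies to every terminal generator. It bounds all
entries of $M-CUR$ by $h^2\Delta(r+1)\sigma_{r+1}$ in absolute value.
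\end{remark}

\section{C-A iterations for an arbitrary matrix}\label{sobst}

\subsection{The statement}

If $M$ is block diagonal, then the iterations never change the number of indices
in a block, and they need not converge to $\pi$. We show that every failure
involves an approximate splitting of this kind in a residual.

Fix $0<\phi\le1$. Call a pair $(I^-,J^-)$ of sets of size $r-1$
{\em $\phi$-split} if $D(I^-,J^-)\ne0$ and its residual has conductance less than
$\phi$. Deleting one row and one column from $(I_t,J_t)$ yields $r^2$ pairs. Let
$N_t$ be the number of those that are $\phi$-split. Measure the quality of the
start by
\begin{equation}\label{eqK}
K=\ln\frac1{\pi(J_0)}\le2r\ln\frac{\|M\|_F}{\sigma_r(M_{:,J_0})}.
\end{equation}

\begin{theorem}\label{thobst}
For every matrix $M$, every start, and every integer $L\ge1$,
\begin{equation}\label{eqobst}
\frac1L\sum_{t=1}^Ld_t^2\le\frac{2r^2K}{\phi^2L}+\frac1L\sum_{t=1}^L\E N_t .
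\end{equation}
If $M$ has no $\phi$-split pair, then
$d_t^2\le\frac14e^K\big(1-\frac{\phi^2}{2r^2}\big)^{t-1}$ for all $t$.
\end{theorem}

The distances $d_t$ do not increase, so (\ref{eqobst}) also bounds $d_L^2$. It
involves only the residuals that the run itself meets.

\subsection{Reduction to a single pivot}

In the rest of this section and in Lemma \ref{lespread}, means and variances of
functions refer to the following experiment. Draw $(I,J)$ from $\pi$, draw
$i\in I$ and $j\in J$ uniformly and independently, and put $I^-=I\setminus\{i\}$
and $J^-=J\setminus\{j\}$. Thus
\begin{equation}\label{eqaug}
\prob(I^-,i,J^-,j)=\frac{D(I^-+i,J^-+j)^2}{r^2e_r},\qquad
\prob(I^-,i)=\frac{v(I^-+i)^2}{r\,e_r}.
\end{equation}

\begin{lemma}\label{lepair}
Every real function $g$ of $I$ satisfies
$\Var g\le r^2\,\E\Var(g\mid I^-,J^-)$.
\end{lemma}

\begin{proof}
Fix $I^-$ with $v(I^-)>0$, and put $\omega(J^-)=D(I^-,J^-)^2/v(I^-)^2$. By
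(\ref{eqcb}) these numbers sum to 1. We claim that
\begin{equation}\label{eqminor}
\prob(I^-,i,J^-)\ge\frac1r\,\omega(J^-)\prob(I^-,i).
\end{equation}
This is clear if $\omega(J^-)=0$. Otherwise let $Z$ be the residual of
$(I^-,J^-)$. By (\ref{eqschur}) and (\ref{eqaug}), the left-hand side equals
$D(I^-,J^-)^2\|Z_{i,:}\|^2/(r^2e_r)$. The row $Z_{i,:}$ differs from $M_{i,:}$ by
a combination of the rows $I^-$. So its norm is at least the distance from
$M_{i,:}$ to their span, which is $v(I^-+i)/v(I^-)$. This proves (\ref{eqminor}).

Write $c=\E[g\mid I^-,J^-]$, with any value on pairs of probability 0. Then
\begin{align*}
\E\Var(g\mid I^-,J^-)
&\ge\frac1r\sum_{I^-,J^-}\omega(J^-)\sum_i\prob(I^-,i)\,
   \big(g(I^-+i)-c(I^-,J^-)\big)^2\\
&\ge\frac1r\,\E\Var(g\mid I^-),
\end{align*}
because the mean minimizes the mean square deviation. Now apply Thm.~\ref{thdu}.
\end{proof}

\begin{lemma}\label{lesplit}
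Let $\chi$ be the indicator that $(I^-,J^-)$ is $\phi$-split. Every real function
$g$ of $I$ satisfies
$$\Var g\le r^2\,\E[g^2\chi]+\frac{2r^2}{\phi^2}\,\E\Var(g\mid J).$$
\end{lemma}

\begin{proof}
Condition on $(I^-,J^-)$. If this pair is $\phi$-split, bound the conditional
variance of $g$ by the conditional mean of $g^2$. Otherwise we claim that
\begin{equation}\label{eqloc}
\Var(g\mid I^-,J^-)\le
2\phi^{-2}\,\E\big[\Var(g\mid I^-,J^-,j)\;\big|\;I^-,J^-\big].
\end{equation}
Put $G^-=M_{I^-,J^-}$. If $G^-$ is nonsingular, then $(i,j)$ has probability
proportional to the squared entry of the residual, and (\ref{eqloc}) is
Thm.~\ref{thcheeger}. If $G^-$ is singular, then
$$D(I^-+i,J^-+j)=\pm M_{i,J^-}\,{\rm adj}(G^-)\,M_{I^-,j},$$
and the adjugate has rank at most 1. Hence $i$ and $j$ are conditionally
independent, and (\ref{eqloc}) holds again.

The triple $(I^-,J^-,j)$ determines $J$, so
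$\E\Var(g\mid I^-,J^-,j)\le\E\Var(g\mid J)$. Average over $(I^-,J^-)$ and apply
Lemma \ref{lepair}.
\end{proof}

\subsection{Proof of Thm.~\ref{thobst}}

Let $f_t(I)=\prob\{I_t=I\}/\pi(I)$. Then $(I_t,J_t)$ has the law $f_t(I)\pi(I,J)$,
and
\begin{equation}\label{eqdens}
\E f_t=1,\qquad f_1\le e^K,\qquad
f_{t+1}=\E\big[\,\E[f_t\mid J]\;\big|\;I\,\big],\qquad
d_t=\tfrac12\E|f_t-1| .
\end{equation}
For $f\ge0$ write $\Ent f=\E[f\ln f]-\E f\ln\E f$. We use the standard bounds
\begin{equation}\label{eqhell}
d_t^2\le\Var\sqrt{f_t},\qquad \Var\sqrt f\le\Ent f .
\end{equation}
The first is the Cauchy--Schwarz inequality for
$|f_t-1|=|\sqrt{f_t}-1|(\sqrt{f_t}+1)$. For the second, normalize $\E f=1$. Then
$1-(\E\sqrt f)^2\le-2\ln\E\sqrt f\le\E[f\ln f]$ by Jensen's inequality.

Conditional expectation does not increase $\Ent$. Hence (\ref{eqdens}) gives
$$\Ent f_t=\E\Ent(f_t\mid J)+\Ent\E[f_t\mid J]\ge\E\Ent(f_t\mid J)+\Ent f_{t+1}.$$
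Since $\Ent f_1\le K$, it follows that $\sum_t\E\Ent(f_t\mid J)\le K$.

Apply Lemma \ref{lesplit} to $g=\sqrt{f_t}$, and note that
$r^2\E[f_t\chi]=\E N_t$. Together with (\ref{eqhell}), this yields
$$d_t^2\le\E N_t+\frac{2r^2}{\phi^2}\,\E\Ent(f_t\mid J).$$
Summation over $t$ proves (\ref{eqobst}).

Next suppose that $\Var g\le A\,\E\Var(g\mid J)$ for some $A\ge1$ and all $g$.
Then
$$\Var f_{t+1}\le\Var\E[f_t\mid J]=\Var f_t-\E\Var(f_t\mid J)\le(1-1/A)\Var f_t .$$
Since $\Var f_1\le e^K$ and $d_t^2\le\frac14\Var f_t$, we obtain
\begin{equation}\label{eqgeom}
d_t^2\le\tfrac14\,e^K(1-1/A)^{t-1}.
\end{equation}
If there is no $\phi$-split pair, Lemma \ref{lesplit} supplies $A=2r^2/\phi^2$.
\qed

\section{C-A iterations for a factor-Gaussian matrix}\label{sgauss}

Call a random matrix $M$ {\em left invariant} if $QM$ has the same distribution as
$M$ for every orthogonal matrix $Q$. One example is $HB$, where $H$ has
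independent standard Gaussian entries and $B$ is any matrix independent of $H$.
Another is the sum of $HB$ and independent Gaussian noise of any magnitude, which
includes the synthetic test matrices of \cite{GLPSZ}. We place no condition on the
singular values or the right singular vectors.

\begin{theorem}\label{thgauss}
There is an absolute constant $c$ with the following property. Let $M$ be left
invariant, with $\rank(M)\ge r$ and $m\ge c\,r\ln(mn)$. Then with probability at
least $1-e^{-m/3600}$ over $M$, for all starts and all $t$,
$$d_t^2\le\tfrac14\,e^K\Big(1-\frac1{1008\,r}\Big)^{t-1}.$$
\end{theorem}

Thus $d_t\le\delta$ after $O(r(K+\ln(1/\delta)))$ loops, with $K$ as in
(\ref{eqK}). The proof uses only one deterministic property. For $0<\gamma\le1$,
call $M$ {\em $\gamma$-spread} if every linear combination $z$ of $r$ of its
columns satisfies $z_i^2\ge\gamma\|z\|^2/m$ for at least $2m/3$ indices $i$.

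\begin{lemma}\label{lespread}
If $M$ is $\gamma$-spread, then (\ref{eqgeom}) holds with $A=7r/\gamma$.
\end{lemma}

\begin{proof}
Fix $I^-$, and let $p_J$ be the law of $i$ given $I^-$ and $J$. Expand
$D(I^-+i,J)$ along the row $i$. This shows that $p_J(i)=z_i^2/\|z\|^2$ for a linear
combination $z$ of the columns $J$. Hence any two laws $p_J$ and $p_{J'}$ are both
at least $\gamma/m$ on at least $m/3$ indices.

Let $g$ be a function of $I$, with mean $\bar g_J$ and variance $V_J$ under $p_J$.
Sum the inequality
$(\bar g_J-\bar g_{J'})^2\le2(g-\bar g_J)^2+2(g-\bar g_{J'})^2$ over $i$ with the
weights $\min\{p_J(i),p_{J'}(i)\}$. This gives
$$\frac\gamma3\,(\bar g_J-\bar g_{J'})^2\le2V_J+2V_{J'} .$$
Average over $J$ and $J'$ drawn independently given $I^-$, and obtain
$\Var(\bar g_J\mid I^-)\le(6/\gamma)\,\E[V_J\mid I^-]$. By the law of total
variance, $\Var(g\mid I^-)\le(7/\gamma)\,\E[V_J\mid I^-]$. Now Thm.~\ref{thdu}
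gives
$$\Var g\le\frac{7r}\gamma\,\E\Var(g\mid I^-,J)\le\frac{7r}\gamma\,\E\Var(g\mid J),$$
which is the hypothesis of (\ref{eqgeom}).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thgauss}]
Replace $M$ with $QM$ for an independent Haar distributed orthogonal matrix $Q$,
and condition on $M$. Any fixed $r$ columns of $QM$ lie in a subspace distributed
as the range of an $m\times r$ Gaussian matrix $H$. By \cite[Thm.~II.13]{DS01},
$\|H\|\le3\sqrt m$ except with probability at most $e^{-m/2}$.

For a unit vector $y\in\mathbb R^r$, the slab $\{x:|x^Ty|<1/4\}$ has Gaussian
measure less than $1/5$. A slab is an intersection of two half-spaces. So the slabs
cut out at most $S=(m+1)^{2r+2}$ subsets of any $m$ points. By the
Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{DGL96}, the fractions of the rows
of $H$ in all slabs are within $\eta$ of their measures, except with probability
at most $8Se^{-m\eta^2/32}$. Take $\eta=2/15$. Then no slab contains more than
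$m/3$ rows.

On these two events, every vector $z=Hy$ with $\|y\|=1$ satisfies
$z_i^2\ge1/16\ge\|z\|^2/(144m)$ for at least $2m/3$ indices. A union bound over
the column sets shows that the matrix is $\frac1{144}$-spread, except with
probability at most $9n^r(m+1)^{2r+2}e^{-m/1800}$. This is at most $e^{-m/3600}$
for a large enough $c$. Apply Lemma \ref{lespread}.
\end{proof}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Sign-consistent inputs that are hard without adaptation}\label{shard}

Call an algorithm {\em non-adaptive} if it chooses all the positions to be read,
possibly at random, before reading any of them. The following example adapts the
$\delta$-matrices of \cite[Appendix A]{GLPSZ} to the class of Sec.~\ref{smain}.

\begin{example}
Fix a sign-consistent matrix $A$ with $\Delta<2$, for instance a Cauchy matrix of
Cor.~\ref{coker}. Suppose that a non-adaptive algorithm reads fewer than $mn/2$
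entries. Then it misses some position $(i,j)$ with probability more than $1/2$.

Obtain $A'$ from $A$ by adding $\eta>0$ at that position. For a small $\eta$, the
matrix $A'$ is also sign-consistent with $\Delta<2$. In both matrices multiply the
row $i$ and the column $j$ by $L$. This preserves sign-consistency and $\Delta$.

The two resulting matrices differ only at $(i,j)$, by $\eta L^2$. All their other
entries are $O(L)$, so both have $\tau=O(L)$. On one of them the algorithm errs by
at least $\eta L^2/2$ with probability more than $1/4$. As $L\to\infty$, this error
exceeds any fixed multiple of $\tau$.
\end{example}

By Thm.~\ref{thmain}, Alg.~\ref{algca} handles all these matrices in
$O(\log(2r))$ loops, uniformly in $L$.

\end{document}
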